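# How much can a more general Pandora's rule earn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weitzman's Pandora pays to open boxes, in an order of her choosing, and keeps the best of the independent prizes she finds. Olszewski and Weber allowed her utility to be any symmetric, nondecreasing, submodular function of all the prizes, and found that the natural extension of Weitzman's rule is then seldom optimal. We ask what fraction of the optimal expected payoff, net of costs, can still be secured.

Suppose there are $n$ boxes with finitely supported prizes, and that the utility is learned by evaluating it. We prove that the best fraction a randomized polynomial-time policy can guarantee is $\exp(-(\log n)^{1/2+o(1)})$. If each box has at most $s$ possible positive prizes, for fixed $s\ge2$, it is $(\log n)^{-\Theta(s)}$. The impossibility results apply to every adaptive policy. The guarantees are achieved by fixing a list of boxes and opening each in turn if a one-step look-ahead favours it.

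Most of the loss in the general case is computational. Some list always earns a fraction $\Omega(1/\log n)$. A fraction $\Omega(1/\log^3 n)$ can be obtained in time $n^{O(\log n)}$, and this exponent is nearly the least possible.

## 1 Weitzman's problem with a general utility

### 1.1 Keeping every prize

Pandora has $n\ge2$ boxes. By paying $c_i\ge0$ she can open box $i$ and see its prize $X_i\ge0$. The prizes are independent, with known distributions $F_i$. We write $\bar F_i(t)=P(X_i>t)$. She opens boxes one at a time and stops when she wishes. If $S$ is the set opened, her payoff is
$$
E\Big[u(X_S)-\sum_{i\in S}c_i\Big].
$$
Let $V^*$ be the supremum of this over all policies. We suppose that $V^*>0$ and that each $Eu(X_i)$ is finite.

Weitzman [15] solved the case $u=\max$. Olszewski and Weber [11] had in mind searchers who profit from everything they try, such as a student sampling courses before choosing a major. We adopt their assumption throughout.

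**Assumption 1.** The function $u$ is defined on finite vectors of nonnegative numbers, and $u(\varnothing)=0$. It is unchanged by permuting entries or appending zeros. It is continuous, nondecreasing and submodular:
$$u(x)+u(y)\ge u(x\wedge y)+u(x\vee y).$$

They proved that their generalized Pandora's rule is optimal for all costs and distributions only when the problem reduces to Weitzman's. This leaves open what to do for every other utility.

**Question 1.** What fraction of $V^*$ can be guaranteed under Assumption 1 alone, and by how simple a rule?

### 1.2 A Pandora's rule with a fixed list

Having found prizes $x$, the *gain* from opening box $i$ and then stopping is
$$
g_i(x)=Eu(x,X_i)-u(x)-c_i .
$$
Write $g_i^+=\max\{g_i,0\}$. By Assumption 1, $g_i$ is symmetric and nonincreasing, and $g_i(x)\le g_i(\varnothing)\le V^*$.

Suppose a policy opens $i_1,i_2,\dots$. Let $x^\tau$ be the vector of prizes found before the $\tau$th opening, sorted in decreasing order and padded with zeros to length $n-1$. Conditioning on the past at each step shows that the payoff is
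$$
E\sum_\tau g_{i_\tau}(x^\tau). \tag{1}
$$
In particular, opening only the best single box earns at least $V^*/n$.

**Definition 1 (List rule).** Fix an ordered list of some of the boxes. Pass down it once, opening a box if and only if its current gain is positive.

The generalized reservation value of [11] is positive exactly when the gain is positive. So Weitzman's rule is a list rule, as is the generalized Pandora's rule whenever the ordering of reservation values is independent of history (condition ORD of [11]). In general, however, a good list cannot be obtained by scoring the boxes separately.

**Example 1.** Let $u(x)=k^2\min\{1,\sum_i x_i\}$. A large box has prize $1$ and costs $k^2-\sqrt k$. Each of $k$ small boxes has prize $1/k$ and costs $k-1$.

Consider any rule that opens a box of greatest positive index, with fixed tie-breaking, where an index does not depend on the other unopened boxes. If the rule does not start with a small box, it earns at most $\sqrt k$, whereas $V^*=k$. If it starts with a small box, it also does so when that box and the large one are the only two present. It then earns at most $1$, whereas $V^*=\sqrt k$. So no such rule guarantees a fraction greater than $1/\sqrt k$.

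### 1.3 What can be earned

The table summarizes our answer to Question 1. In the first three rows, prizes have finite support, $u$ is accessed by evaluating it, and policies may randomize.

| Resources | A list rule guarantees | No policy guarantees more than |
|---|---|---|
| Polynomial time | $e^{-O(\sqrt{\log n\log\log n})}$ | $e^{-\Omega(\sqrt{\log n})}$ |
| Polynomial time, at most $s$ positive prizes per box ($s\ge 2$ fixed) | $\Omega((\log n)^{-s-6})$ | $(\log n)^{-\lfloor s/2\rfloor+o(1)}$ |
| Time $n^{O(\log n)}$ | $\Omega((\log n)^{-3})$ | |
| Unlimited time, arbitrary distributions | $\Omega((\log n)^{-1})$ | |

Section 2 proves the last column. Section 3 shows that a good list exists, and Section 4 shows how to find one.

We know of no earlier guarantee better than $1/n$ under Assumption 1 alone, nor of a result that excludes a constant fraction. Choi [3] has recently tied exact index rules for bundle search to gross substitutes. Kleinberg, Waggoner and Weyl [8] and Singla [13] obtain constant fractions when Pandora receives the sum of the prizes in a feasible set, such as a matching. Fu, Li and Xu [5] give approximation schemes when the prizes found can be summarized by a bounded number of states.

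Constant fractions are also known for submodular utilities when costs are replaced by a limit on the number of boxes [1, 12]. When costs are subtracted, guarantees such as that of [14] give up a fraction of the gross utility, which may exceed the whole net payoff. Indeed, without symmetry it is NP-hard to secure $n^{-1/2+\varepsilon}V^*$, even with deterministic prizes [13]. Berger, Ezra, Feldman and Fusco [2] prove a strong impossibility result for nonadditive costs.

Several of our tools are borrowed. Hiding a good solution from evaluations goes back to Nemhauser and Wolsey [10], and the use of a code to make such an example explicit is due to Dobzinski and Vondrák [4]. Selecting one path of an optimal decision tree by a martingale inequality is an idea of Gupta, Krishnaswamy, Nagarajan and Ravi [6]. Lemma 5 replaces counting by sampling, in the spirit of Morris [9].

## 2 A necessary loss

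In this section a policy knows the costs and distributions, but learns about $u$ only by evaluating it at vectors of its choice, before or during the search. It may randomize, and its computing time is unrestricted.

**Theorem 1.** *Fix $K\ge1$, $s\ge2$ and $\varepsilon\in(0,1)$. There are constants $\gamma,C>0$ such that the following hold for all large $n$, over problems with $n$ boxes and finitely supported prizes that satisfy Assumption 1.*

*(a) No policy making at most $n^K$ evaluations guarantees more than $e^{-\gamma\sqrt{\log n}}\,V^*$.*

*(b) Even if each box has at most $s$ possible positive prizes, no such policy guarantees more than $C(\log\log n/\log n)^{\lfloor s/2\rfloor}V^*$.*

*(c) No policy making at most $n^{(\log n)^{1-\varepsilon}}$ evaluations guarantees $V^*/(\log n)^K$.*

A symmetric utility cannot see which boxes have been opened. We arrange for it to infer this from order statistics at widely separated ranks.

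### 2.1 The boxes

Take integers $r\ge1$, $A\ge6$ and $d\ge2Ar$, and put
$$
k=Ar,\qquad R=64d^2\binom dr,\qquad N=4dR^{2d}.
$$
Let $q$ be a prime with $N^{1/r}\le q\le2N^{1/r}$. Note that $q\ge R^2>2d+1$.

Divide the prizes $1,\dots,2dq$ into $2d$ *bands*. Position $p\in\{1,\dots,q\}$ of band $a$ is the prize
$$\langle a,p\rangle=(2d-a)q+p,$$
so that band 1 is the highest.

A *type* is a pair $(I,v)$, where $I\subseteq\{1,\dots,d\}$ has size $r$ and $v\in\{1,\dots,q\}^I$. For any vector $v$ write
$$\tilde v_{2j-1}=v_j,\qquad \tilde v_{2j}=q+1-v_j.$$
For each $j\in I$ and $a\in\{2j-1,2j\}$, a box of type $(I,v)$ contains $\langle a,\tilde v_a\rangle$ with probability $\pi_a=2dR^a/N$. Otherwise it contains $0$. This is legitimate because $\sum_a\pi_a\le1$.

There are $N$ boxes of each type. Thus $n=\binom drq^rN$, and since $\binom dr2^r\le N$,
$$
N\le n\le N^3,\qquad q^k\ge N^A\ge n^{A/3}. \tag{2}
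$$

### 2.2 The utility

For a vector $x$ of nonnegative integers, let $h_a(x)$ be the greatest $p\in\{1,\dots,q\}$ such that at least $R^a/2$ entries of $x$ are at least $\langle a,p\rangle$. Put $h_a(x)=0$ if there is none. Call $j$ *tight* if $h_{2j-1}(x)+h_{2j}(x)=q+1$. Define
$$
\begin{aligned}
\mathcal D_0&=\{x:\ h_{2j-1}(x)+h_{2j}(x)\le q+1\text{ for all }j,\text{ and at most }k\text{ indices are tight}\},\\
\mathcal D_v&=\{x:\ h_a(x)\le\tilde v_a\text{ for all }a\},\qquad v\in\{1,\dots,q\}^d .
\end{aligned}
$$
These sets are symmetric, contain $0$, and are closed under decreasing an entry. The same is true of
$$\mathcal D=\mathcal D_0\cup\bigcup_{v\in\mathcal V}\mathcal D_v,$$
for any $\mathcal V\subseteq\{1,\dots,q\}^d$. Observe that
$$
x\in\mathcal D_v\setminus\mathcal D_0\ \Longrightarrow\ \text{more than $k$ indices $j$ are tight, and $v_j=h_{2j-1}(x)$ for each.} \tag{3}
$$

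Let $\|x\|=\sum_i x_i$, $B=2dqn$ and $M=n2^{B+1}$. On integer vectors put
$$
u(x)=\begin{cases}M\|x\|-n2^{\|x\|}\,1\{x\notin\mathcal D\},&\|x\|\le B,\\ MB,&\|x\|>B.\end{cases}
$$
Extend this to real vectors by
$$
u(x)=\int_0^1u(\lfloor x_1+\omega\rfloor,\lfloor x_2+\omega\rfloor,\dots)\,d\omega. \tag{4}
$$

**Lemma 1.** *This $u$ satisfies Assumption 1.*

The proof is in Appendix A.

Let $c_i=M\,EX_i-1\ge0$. Neither costs nor distributions depend on $\mathcal V$. We always have $\|X_S\|\le B$, and the decision to open box $i$ is independent of $X_i$. So the payoff of any policy is
$$
E\big[|S|-n2^{\|X_S\|}1\{X_S\notin\mathcal D\}\big]\ \le\ E\big[|S|\,1\{X_S\in\mathcal D\}\big]. \tag{5}
$$

**Lemma 2.** *(a) If $\mathcal V\ne\varnothing$, then $V^*\ge\frac12\binom drN$.*

*(b) Every policy has $E[|S|\,1\{X_S\in\mathcal D_0\}]\le(\binom kr+2)N$.*

*Proof.* (a) Take $v\in\mathcal V$. Open in turn the $\binom drN$ boxes whose types have the form $(I,v|_I)$. Stop early if, for some $a$, the number of prizes found in bands $1,\dots,a-1$ reaches $R^a/2-1$. Every prize found in band $a$ has position $\tilde v_a$, so $X_S\in\mathcal D_v$ and the payoff is $E|S|$.

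Among all these boxes, the expected number of prizes in bands $1,\dots,a-1$ is at most $4d\binom drR^{a-1}$. By Markov's inequality, that number reaches $R^a/2-1\ge R^a/4$ with probability at most $1/(4d)$. There are $2d$ bands, so all the boxes are opened with probability at least $1/2$.

(b) Put $b=N/(2d)$. Fix $a$ and $p$, and consider boxes whose type has a prize in band $a$ at position $p$ or higher. Each such box, when opened, yields that prize with conditional probability $\pi_a$, and $b\pi_a=R^a$. By the Chernoff bound, the probability that at least $b$ such boxes are opened and yet $h_a(X_S)<p$ is at most $e^{-R/8}$.

Since $d\ge12$ and $R\ge64d^3$, we have $R/8\ge12d\log R\ge4\log N$. Also $2dq\le N^2$. So the probability that this happens for some $(a,p)$ is at most $N^{-2}$. That event contributes at most $n/N^2\le N$ to the expectation.

Suppose it does not happen, and that $X_S\in\mathcal D_0$. Write $h_a=h_a(X_S)$. For each $a$, fewer than $b$ opened boxes have a type whose position in band $a$ exceeds $h_a$. Set these aside, at most $N$ boxes in all. Any other opened box, of type $(I,v)$, satisfies
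$$v_j\le h_{2j-1},\qquad q+1-v_j\le h_{2j}\qquad(j\in I).$$
As $X_S\in\mathcal D_0$, every $j\in I$ is therefore tight and has $v_j=h_{2j-1}$. At most $\binom kr$ types have this property. $\square$

*Proof of Theorem 1.* Consider a policy that makes $Q\le n^{A/3-2}$ evaluations. Fix its random choices and all the prizes, and run it with $\mathcal V=\varnothing$. Count its final vector $X_S$ as one further evaluation.

As $\omega$ increases in (4), each $h_a$ increases at most once. So each evaluation involves at most $2d+1$ vectors $(h_1,\dots,h_{2d})$. Choose $v$ uniformly at random. By (3) and (2), the probability that some evaluation involves a point of $\mathcal D_v\setminus\mathcal D_0$ is at most
$$(Q+1)(2d+1)q^{-k-1}\le1/n.$$
Otherwise the run with $\mathcal V=\{v\}$ is identical to this one, and ends in $\mathcal D$ only if it ends in $\mathcal D_0$.

By (5) and Lemma 2(b), there is therefore a $v$ for which the payoff with $\mathcal V=\{v\}$ is at most $(\binom kr+3)N$. By Lemma 2(a), the fraction of $V^*$ earned is at most
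$$
8\binom kr\Big/\binom dr\ \le\ 8\,(Ar/d)^r. \tag{6}
$$

It remains to choose the parameters. We have $\log n=\Theta(d\log R)$ and $\log R=O(\min\{d,r\log d\})$.

(a) Fix $A\ge3K+6$, put $d=2Ar$, and let $r$ grow. Then $\log n=O(r^2)$, and the bound in (6) is $8\cdot2^{-r}$.

(b) Fix the same $A$, put $r=\lfloor s/2\rfloor$, and let $d$ grow. Each box has $2r\le s$ positive prizes, and $d=\Omega(\log n/\log\log n)$.

(c) Put $r=\lceil\log^2A\rceil$ and $d=2Ar$, and let $A$ grow. Then $\log n=A^{1+o(1)}$. So eventually $A/3-2\ge(\log n)^{1-\varepsilon}$ and $8\cdot2^{-r}<(\log n)^{-K}$.

In each case, successive values of $\log N$ have ratio tending to 1. Hence for every large $n$ one of our problems has between $n^{1/4}$ and $n$ boxes. Adding free, empty boxes gives the theorem for all large $n$, after adjusting $K$, $\varepsilon$ and the constants. $\square$

### 2.3 Explicit utilities

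The difficulty remains when Pandora has a complete description of $u$. We use the randomized form of the exponential time hypothesis [7]. It states that, for some $\delta>0$, no randomized algorithm decides satisfiability of 3-CNF formulas in $\ell$ variables in time $O(2^{\delta\ell})$ with error probability at most $1/3$.

**Theorem 2.** *Assume this hypothesis, and let $u$ be given by a circuit that evaluates it on the possible prize vectors. For every randomized polynomial-time policy there is a $\gamma>0$, and there are problems with arbitrarily large $n$ satisfying Assumption 1, on which it earns at most $e^{-\gamma\sqrt{\log n}}V^*$.*

The proof is in Appendix B.

## 3 Sufficiency of a fixed list

In this section the distributions are arbitrary.

**Theorem 3.** *There is an absolute constant $C$ such that, under Assumption 1, some list rule earns at least $V^*/(C\log n)$.*

**Definition 2.** A *certificate* is a sequence of distinct boxes $i_1,\dots,i_k$ together with vectors $y^1,\dots,y^k\in\mathbb R_+^{n-1}$. Its *weight* is $\sum_\tau g^+_{i_\tau}(y^\tau)$. It has *load* $L\ge1$ if
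$$
\sum_{\sigma<\tau}\bar F_{i_\sigma}(y^\tau_h)\le Lh\qquad\text{for all }\tau\text{ and }h. \tag{7}
$$

One should think of $y_h^\tau$ as a ceiling on the $h$th greatest prize found before box $i_\tau$ is reached.

**Lemma 3.** *Given a certificate of weight $W$ and load $L$, retain each of its boxes independently with probability $\theta=1/(3eL)$. The rule for the resulting list has expected payoff at least $W/(6eL)$.*

*Proof.* Let $x$ be the sorted vector of prizes in all retained boxes before $i_\tau$, whether or not they are opened. The event $x_h>y^\tau_h$ requires at least $h$ of certain independent events to occur. By (7), their probabilities sum to at most $\theta Lh$. Hence
$$P(x_h>y_h^\tau)\le(\theta Lh)^h/h!\le3^{-h}.$$
So $x\le y^\tau$ with probability at least $1/2$, independently of whether $i_\tau$ is retained.

The sorted vector of prizes actually found is at most $x$. By (1), each listed box contributes the positive part of its gain at the time it is reached. So box $i_\tau$ contributes at least $\frac\theta2g^+_{i_\tau}(y^\tau)$ in expectation. $\square$

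To construct a certificate we restrict attention to a few prize levels. Let $\lambda=\lceil\log_2n\rceil$. The *breakpoints* of box $i$ are
$$t_{ij}=\min\{t\ge0:\bar F_i(t)\le2^{-j}\},\qquad j=0,\dots,\lambda.$$
If $t\le t'$ and $(t,t']$ contains no breakpoint of box $i$, then
$$
\bar F_i(t)\le2\bar F_i(t')+1/n. \tag{8}
$$
To see this, take the greatest $j$ with $t_{ij}\le t$. Then $\bar F_i(t)\le2^{-j}$, and either $j=\lambda$ or $\bar F_i(t')>2^{-j-1}$.

A *grid* $T$ is a set of at most $n^2$ nonnegative numbers that contains every breakpoint. The breakpoints themselves form a grid, since there are at most $n\lambda+1$ of them. Put $L_0=1+4\log(4n^3)$.

**Lemma 4.** *For any grid $T$ there is a certificate with load $L_0$ and weight at least $V^*/2$. Its vectors are sorted in decreasing order, have entries in $T$, and satisfy $y^1\le y^2\le\cdots\le y^k$.*

*Proof.* Take a policy with payoff at least $\frac34V^*$. For $t\in T$, let $t^+$ be the next grid point, or $\infty$ if there is none. Put $p_i(t)=P(X_i\ge t^+)$. Letting $t'\uparrow t^+$ in (8) gives $\bar F_i(t)\le2p_i(t)+1/n$.

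Let $N_\tau(t)$ count the entries of $x^\tau$ that are at least $t^+$, and let $\Lambda_\tau(t)=\sum_{\sigma<\tau}p_{i_\sigma}(t)$. Since $(1-p/2)e^{p/2}\le1$, the process
$$2^{-N_\tau(t)}e^{\Lambda_\tau(t)/2}$$
is a nonnegative supermartingale starting at 1. By the maximal inequality, with probability at least $1-1/(4n)$ it stays below $4n^3$ for every $t\in T$. Call such runs good.

On every run $\sum_\tau g^+_{i_\tau}(x^\tau)\le nV^*$. So the runs that are not good contribute at most $V^*/4$ to (1), and some good run has $\sum_\tau g^+_{i_\tau}(x^\tau)\ge V^*/2$.

Fix that run, and obtain $y^\tau$ by rounding $x^\tau$ down to the grid. This does not decrease the gains. If $t=y^\tau_h$, then $N_\tau(t)\le h-1$. Therefore
$$
\sum_{\sigma<\tau}\bar F_{i_\sigma}(t)\le2\Lambda_\tau(t)+1\le4(h-1)\log2+4\log(4n^3)+1\le L_0h.\qquad\square
$$

*Proof of Theorem 3.* Apply Lemma 3 to the certificate of Lemma 4. Some realization of the random list earns at least $V^*/(12eL_0)$. $\square$

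## 4 Computing a list

Now suppose the distributions have finite support and are listed in the input. Each evaluation of $u$ counts as one step.

**Theorem 4.** *Under Assumption 1, there are randomized algorithms that produce list rules with the following expected payoffs.*

*(a) At least $e^{-O(\sqrt{\log n\log\log n})}\,V^*$, in polynomial time.*

*(b) At least $V^*/O(\log^{s+6}n)$, in polynomial time, if each box has at most $s$ possible positive prizes and $s$ is fixed.*

*(c) At least $V^*/O(\log^3n)$, in time $n^{O(\log n)}$ times a polynomial in the input size.*

We may assume that $n$ is large, since otherwise the best single box suffices.

We first shorten the description of a ceiling. Choose an integer $R\ge2$ and let $d=\lceil\log_Rn\rceil$. A *label* is a vector $z=(z_0,\dots,z_{d-1})\in T^d$. It represents the vector $[z]\in\mathbb R_+^{n-1}$ given by
$$
[z]_h=z_a\quad\text{for }R^{a-1}<h\le R^a,\qquad [z]_h=0\quad\text{for }h>R^{d-1}.
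$$
The next lemma shows that it is enough to know a small set containing the labels of a good certificate. Its proof is in Appendix C.

**Lemma 5.** *Let a set $\mathcal Z$ of labels and a number $L\ge1$ be given. Suppose there exist distinct boxes $i_1,\dots,i_k$ and labels $z^1\le\cdots\le z^k$ in $\mathcal Z$ such that*
$$
\sum_{\sigma<\tau}\bar F_{i_\sigma}(z_a^\tau)\le LR^a\qquad\text{for all }\tau\text{ and }a. \tag{9}
$$
*Put $W=\sum_\tau g^+_{i_\tau}([z^\tau])$. Without knowing this sequence, one can produce a random list whose rule has expected payoff at least*
$$\frac{W-8V^*/n^2}{C\,dLR\log n},$$
*where $C$ is an absolute constant. The time needed is polynomial in $|\mathcal Z|$ and the input size.*

In each part of the proof we begin with the certificate of Lemma 4 and write $\zeta^\tau_a=y^\tau_{R^a}$. The labels $\zeta^\tau$ increase with $\tau$ and satisfy (9) with $L=L_0$. Any label $z\le\zeta^\tau$ has $[z]\le y^\tau$, and hence $g_{i_\tau}([z])\ge g_{i_\tau}(y^\tau)$.

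*Proof of Theorem 4(c).* Take $R=2$, $\mathcal Z=T^d$ and $z^\tau=\zeta^\tau$ in Lemma 5. $\square$

### 4.1 General distributions

Number the grid points $0,1,\dots$ in increasing order. A *block* is a subset of $\{0,\dots,4^\lambda-1\}$ of the form $\{m2^\ell,\dots,(m+1)2^\ell-1\}$. The blocks form a binary tree with $D=2\lambda+1$ levels. We identify grid points with their numbers.

*Proof of Theorem 4(a).* The breakpoints of box $i$ divide the grid into at most $\lambda+1$ intervals, each beginning at a breakpoint. Each interval is the disjoint union of the maximal blocks it contains, of which there are at most two of each length. Call these blocks the *cells* of box $i$. A box has at most $2D^2$ cells, and (8) holds for any $t\le t'$ in one cell.

Let $\mathcal Z$ consist of all labels $(\min C_0,\dots,\min C_{d-1})$ in which $C_0,\dots,C_{d-1}$ are cells of the same box. Then $|\mathcal Z|\le n(2D^2)^d$.

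Let $C^\tau_a$ be the cell of box $i_\tau$ that contains $\zeta^\tau_a$. Classify the indices $\tau$ by the vector of lengths of $C_0^\tau,\dots,C_{d-1}^\tau$. Some class has weight at least $V^*/(2D^d)$. Keep only that class, and put $z^\tau_a=\min C^\tau_a$. Then $z^\tau\in\mathcal Z$ and $z^\tau\le\zeta^\tau$. Blocks of equal length are equal or disjoint, so $z^\tau$ increases with $\tau$.

To check (9), fix $\tau$ and $a$. The earlier indices $\sigma$ in the class are of two kinds.

- Those with $C_a^\sigma=C^\tau_a$. Both $z^\tau_a$ and $\zeta^\tau_a$ lie in this cell of box $i_\sigma$. By (8) and (7), these indices contribute at most $2L_0R^a+1$.
- Those for which $C^\sigma_a$ lies wholly below $C^\tau_a$. If $\rho$ is the last of them, then $\zeta_a^\rho<z^\tau_a$. By (7) at time $\rho$, they contribute at most $L_0R^a+1$.

So (9) holds with $L=4L_0$.

Now take $R=\lceil\exp\sqrt{\log n\log\log n}\,\rceil$. Then $d\le1+\sqrt{\log n/\log\log n}$, and both $R$ and $D^d$ are $\exp O(\sqrt{\log n\log\log n})$. Also $|\mathcal Z|\le n^{1+o(1)}$. Lemma 5 completes the proof. $\square$

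### 4.2 Boxes with few possible prizes

*Proof of Theorem 4(b).* Let $T$ consist of $0$ and all possible prizes, and take $R=2$. Let $\mathcal Z$ consist of the labels of the form
$$z_a=\max_{1\le j\le s}\min J_{ja},$$
where for each $j$ the blocks $J_{j0}\subseteq\cdots\subseteq J_{j,d-1}$ are nested and meet the grid. A nested sequence is determined by one grid point and a nondecreasing sequence of levels. There are at most $n^22^{d+D}$ of these, so $|\mathcal Z|=n^{O(s)}$.

**Making the boxes comparable.** Let box $i_\tau$ have positive prizes $v_{\tau1},\dots,v_{\tau s}$ with probabilities $p_{\tau1},\dots,p_{\tau s}$, padding with probability zero if necessary. Discard the indices with $g^+_{i_\tau}(y^\tau)<V^*/(4n)$, at a loss of at most $V^*/4$. By the pigeonhole principle, there is a set $G$ of remaining indices, of weight $V^*/O(\log^{s+1}n)$, with these properties:

- The gains in $G$ agree to within a factor 2.
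- For each $j$, either $p_{\tau j}\le1/n$ throughout $G$, or there is a $p_j\le1$ with $p_j/2<p_{\tau j}\le p_j$ throughout $G$.

Each $j$ of the first kind contributes at most 1 to any sum in (9). From now on $j$ ranges over the second kind.

**Removing exceptional boxes.** For a block $J$, let $m_j(J)$ be the number of $\tau\in G$ with $v_{\tau j}\in J$. Put $\eta=1/(4sD)$. Delete $\tau$ if, for some $j$ and some block $J\ni v_{\tau j}$, either of the following holds:

1. $m_j(J)<\eta\,m_j(J')$, where $J'$ is the parent of $J$;
2. $\tau$ is among the first $\lfloor\eta\,m_j(J)\rfloor$ indices counted by $m_j(J)$.

All counts refer to $G$ before deletion. For each $j$ and each level, each condition deletes at most $\eta|G|$ indices. So at least half of $G$ survives, carrying at least a quarter of its weight.

**Choosing the labels.** Put $\Theta_{ja}=4L_02^a/(\eta^2p_j)$. The maximal blocks with $m_j<\Theta_{ja}$, together with the singletons having $m_j\ge\Theta_{ja}$, form a partition. For a survivor $\tau$, let $J^\tau_{ja}$ be the member of this partition that contains
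$$\max\{v_{\sigma j}:\sigma\le\tau,\ \sigma\text{ survives}\}.$$
Put $z_a^\tau=\max_j\min J^\tau_{ja}$, an empty maximum being $0$. These labels belong to $\mathcal Z$ and increase with $\tau$.

We claim that $z^\tau\le\zeta^\tau$. Write $J=J^\tau_{ja}$. If $J$ is the root, then $\min J=0$. Otherwise its parent has count at least $\Theta_{ja}$. Since $J$ contains the value of a survivor, condition 1 gives $m_j(J)\ge\eta\Theta_{ja}$. Condition 2 then gives at least $\lfloor\eta^2\Theta_{ja}\rfloor$ indices $\sigma<\tau$ in $G$ with $v_{\sigma j}\in J$. If $\min J>\zeta_a^\tau$, the original certificate would have
$$\sum_{\sigma<\tau}\bar F_{i_\sigma}(\zeta^\tau_a)>\lfloor\eta^2\Theta_{ja}\rfloor\,p_j/2\ge L_02^a,$$
contrary to (7). This proves the claim.

Finally, any earlier survivor with $v_{\sigma j}>z_a^\tau$ has $v_{\sigma j}\in J$. There are none if $J$ is a singleton, and fewer than $\Theta_{ja}$ otherwise. So each $j$ contributes at most $4L_02^a/\eta^2$ to (9), which therefore holds with $L=4sL_0/\eta^2=O(\log^3n)$. Lemma 5 gives the payoff $V^*/O(\log^{s+6}n)$. $\square$

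## 5 Conclusions

Olszewski and Weber showed that their reservation values rarely give an optimal order. We have shown that two features of Weitzman's solution, a fixed order and a one-step test, can always be retained at a logarithmic loss. Polynomial time forces a larger loss on every policy. Theorems 1 and 4 determine the logarithm of that loss to within a factor $O(\sqrt{\log\log n})$.

We have not closed that last gap, and we do not know whether the factor $\log n$ in Theorem 3 is necessary. Also, although the numbers in Section 2 have polynomially many digits, the costs there are exponentially greater than the net payoff. It would be interesting to know what can be earned when their ratio is polynomially bounded.

## Appendix

### A Proof of Lemma 1

First consider integer vectors. Clearly $u$ is symmetric, is unaffected by zeros, and vanishes at $0$. The penalty $\phi(x)=n2^{\|x\|}1\{x\notin\mathcal D\}$ is at most $M/2$ when $\|x\|\le B$. So $u$ is nondecreasing.

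For submodularity it suffices to show that, for $i\ne j$,
$$u(x)+u(x+e_i+e_j)\le u(x+e_i)+u(x+e_j).$$
There are three cases.

- If $\|x\|\le B-2$, it is enough that $\phi(x+e_i+e_j)\ge\phi(x+e_i)+\phi(x+e_j)$. When the right side is positive, $x+e_i+e_j\notin\mathcal D$. The left side is then $n2^{\|x\|+2}$, which is at least the right side.
- If $\|x\|=B-1$, the left side of the displayed inequality is at most $2MB-M$, and the right side is at least this.
- If $\|x\|\ge B$, then $u(x)\le MB$ and the other three terms equal $MB$.

For each $\omega\in[0,1)$, the rounding in (4) commutes with permutations and with $\wedge$ and $\vee$, and it fixes integers. So the extension inherits all these properties. It is continuous because the integrand is bounded, and a small change in $x$ alters it only on a set of $\omega$ of small measure. $\square$

### B Proof of Theorem 2

Use the boxes of Section 2 with $d=2Ar$, where $A$ is a large constant. Given a formula in $\ell$ variables, take the least $r$ with $N^A\ge2^\ell$. For large $\ell$ we have $N^A\le2^{2\ell}$. So (2) gives $q^k\ge2^\ell$ and $n\le2^{6\ell/A}$.

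Associate a truth assignment with each polynomial $f$ of degree at most $k$ over $\mathbb F_q$: read its coefficients as an integer in base $q$, and take the last $\ell$ binary digits. Every assignment arises in this way. Identify $\mathbb F_q$ with $\{1,\dots,q\}$, and let $\mathcal V$ consist of the vectors $(f(1),\dots,f(d))$ for which the assignment of $f$ satisfies the formula.

Membership of $\mathcal D$ can be decided in time polynomial in $n$. If $x\notin\mathcal D_0$, then by (3) it can belong to $\mathcal D$ only if it has $k+1$ tight indices. Interpolation at those indices gives the only possible $f$. We then check its assignment and the inequalities defining $\mathcal D_v$. Thus the whole problem, including a circuit for $u$, can be written down in time polynomial in $n$, with an exponent independent of $A$.

Suppose a polynomial-time policy earns more than $8\cdot2^{-r}V^*$ for all sufficiently large satisfiable formulas. By Lemma 2(a) and (6), it earns more than $(\binom kr+3)N$. By (5) and Lemma 2(b), it ends in $\mathcal D\setminus\mathcal D_0$ with probability at least $1/n$. For an unsatisfiable formula that set is empty.

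So $O(n)$ simulations of the policy decide satisfiability with error at most $1/3$. They take time $n^{K'}\le2^{6K'\ell/A}$, where $K'$ does not depend on $A$. Choosing $A>6K'/\delta$ contradicts the hypothesis. Since $\log n=O(r^2)$, the theorem follows. $\square$

### C Proof of Lemma 5

We use dynamic programming. Its state can record neither the set of boxes already listed nor the sums in (9). We avoid the first need by listing a box only when its gain is about to fall, and the second by sampling.

**Entries.** Let $w_i(z)$ be $g_i^+([z])$ rounded down to an integer power of 2, with $0$ left unchanged. Adjoin a label $\infty$, above all others, with $w_i(\infty)=0$.

An *entry* is a triple $(i,z,z')$ such that
$$z\in\mathcal Z,\qquad z\le z'\in\mathcal Z\cup\{\infty\},\qquad w_i(z')<w_i(z).$$
It has box $i$, label $z$ and weight $w_i(z)$. Say that $(i,z,z')$ *precedes* $(j,\hat z,\hat z')$ if $z'\le\hat z$, or if $(z,z')=(\hat z,\hat z')$ and $i<j$.

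This is a strict partial order, and labels increase along any chain. If a box occurs again in a chain, its weight has at least halved. So every chain has weight at most $2nV^*$, and at least half its weight comes from first occurrences of boxes.

**A good chain.** Take the sequence in the hypothesis and put $z^{k+1}=\infty$. For each $\tau$ with $w_{i_\tau}(z^\tau)>0$, let $\tau'\ge\tau$ be the last index with $w_{i_\tau}(z^{\tau'})=w_{i_\tau}(z^\tau)$. The entries $(i_\tau,z^{\tau'},z^{\tau'+1})$, ordered by $\tau'$ and then by box number, form a chain of weight at least $W/2$.

The predecessors of such an entry in this chain have distinct boxes among $i_1,\dots,i_{\tau'}$. So the chain satisfies (9) with right side $LR^a+1\le2LR^a$.

**An auxiliary game.** Put $\beta=1/(4dL)$. A player begins at any entry and collects the weight of every entry she visits. On visiting an entry with box $i$, she simulates a fresh sample $X$ from $F_i$. Independently, she draws a mark, which equals $a\in\{0,\dots,d-1\}$ with probability $\beta R^{-a}$ and is otherwise blank.

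She may then stop, or move to any entry that the current one precedes. If the mark is $a$, the new entry's label must satisfy $z_a\ge X$. No real boxes are opened in this game. Backward induction finds an optimal strategy in time polynomial in $|\mathcal Z|$ and the input size.

The game has value at least $W/4$. To see this, make the draws in advance for every member of the good chain. Start at its first member, and always move to the first later member permitted. A member is certainly visited if no predecessor's draw forbids it. The probability that some such draw forbids it is at most
$$\sum_{a=0}^{d-1}\beta R^{-a}\cdot2LR^a=\tfrac12 .$$

**The load of the chain produced.** Play the optimal strategy once. Fix $a$ and $t\in T$. At an entry with box $i$, the event that the mark is $a$ and $X>t$ has conditional probability $\beta R^{-a}\bar F_i(t)$. After this event every later label has $z_a>t$.

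The indicator that the event has not yet occurred, multiplied by the exponential of the sum of these probabilities so far, is a supermartingale. Hence the probability that the sum exceeds $6\log n$ without the event occurring is at most $n^{-6}$.

There are at most $n^3$ pairs $(a,t)$. So with probability at least $1-n^{-3}$, the chain produced satisfies (9) with $L$ replaced by
$$L'=6\log n/\beta=24dL\log n.$$
If it does not, return the empty list. Otherwise retain only the first occurrence of each box. The expected weight retained is at least
$$\tfrac12\big(W/4-2nV^*n^{-3}\big)=\tfrac18\big(W-8V^*/n^2\big).$$

The retained boxes, with the vectors $[z]$ of their labels, form a certificate of load $L'R$. Indeed, if $R^{a-1}<h\le R^a$ with $a<d$, the sum in (7) is at most $L'R^a\le L'Rh$. If $h>R^{d-1}$, it is at most $n\le Rh$. Lemma 3 now supplies the required list. $\square$
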